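# Generalized Linear Spectral Statistics without a Fourth Moment: A Phase Transition in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Han proved that the generalized linear spectral statistic (GLSS) $\operatorname{tr}f(S_n)B_n$ is asymptotically normal at the rate $\sqrt{N/\operatorname{rank}(B_n)}$ when the data have four moments. We ask which matrices $B_n$ need the fourth moment, and what happens without it. We take real i.i.d. entries with finite variance, dimension $n$ proportional to the sample size $N$, a population spectrum bounded away from zero and infinity, and a smooth compactly supported $f$. For every symmetric $B_n$, the GLSS minus its mean splits into three parts: an asymptotically Gaussian term whose variance does not depend on the entry distribution, an explicit sum of independent variables, and a remainder that we bound. For regularly varying tails of index $\alpha\in(2,4)$ and bounded $B_n$, this reveals a critical rank $N^{\alpha/2-1}$, up to a slowly varying factor. The limits, which can be degenerate, are $\alpha/2$-stable below it, of Poisson type at it, and Gaussian at a slower rate above it. If instead the population covariance is the identity and $B_n$ has zero diagonal, a finite variance suffices for the usual Gaussian limit, provided that the data are symmetric or the entries of $B_n$ sum to zero.

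**Keywords:** sample covariance matrix, generalized linear spectral statistics, heavy tails, stable laws.

## 1. Introduction

Much of high-dimensional covariance inference rests on limit theorems for functions of the sample covariance matrix
$$S_n=\frac1N\Sigma_n^{1/2}X_nX_n^\top\Sigma_n^{1/2},$$
where $X_n$ is $n\times N$ with standardized i.i.d. entries. The central limit theorem (CLT) for $\operatorname{tr}f(S_n)$ is due to [2], and was extended to nonanalytic $f$ in [10]. Bilinear forms of $f(S_n)$ were treated in [1, 11, 12, 15]. Hu, Yang and Han [6] connected these two cases through the GLSS
$$T_n=\operatorname{tr}f(S_n)B_n .$$
Under a finite fourth moment, they showed that $T_n$ is asymptotically normal for every rank $k_n$ of $B_n$, with fluctuations of order $\sqrt{k_n/N}$. See [7] for the case where $B_n$ is a function of $\Sigma_n$.

In the variance formulas of [6], the fourth moment multiplies only sums of products of *diagonal* entries of certain matrices. This suggests the question of the present paper. If the fourth moment is infinite, for which $B_n$ does the Gaussian limit survive, and how does the rank determine what replaces it?

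We mention three related lines of work. Firstly, for tail index $\alpha\in(2,4)$, traces of resolvents have Gaussian fluctuations of order $N^{1-\alpha/4}$. This was proved for Wigner matrices in [4] and for white sample covariance matrices in [9]. It corresponds to $B_n=I$, the top of the range of ranks studied here. Secondly, [3] obtained Gaussian limits for eigenvector statistics of Wigner-type matrices with infinite variance or exploding moments, using coordinate projections of rank proportional to $n$. Thirdly, [14] accommodates heavy-tailed elliptical data by replacing $S_n$ with the spatial-sign covariance matrix. We know of no earlier limit theorem for $T_n$ with general $B_n$ and an infinite fourth moment.

Our contributions, all under Assumptions 2.1 and 2.2 below, are as follows.

- We decompose $T_n-\mathbb ET_n$ for arbitrary symmetric $B_n$. Up to a controlled remainder, it is a Gaussian term with the variance of the $\pm1$ model, plus an explicit sum of functions of the squared entries.
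- For regularly varying tails and bounded $B_n$, we identify the critical rank and the limit laws below, at and above it. For general $\Sigma_n$ one estimate covers all three regimes.
- For $\Sigma_n=I$ and $B_n$ with zero diagonal, we prove a CLT under a finite variance, if the data are symmetric or the entries of $B_n$ sum to zero.

The martingale decomposition over observations comes from [2]. The main new step is to apply the Efron–Stein inequality inside each observation, after subtracting the exact nonlinear effect of a single entry. No entry is discarded, so the contribution of the largest ones is retained.

Section 2 states the results and gives two examples. Section 3 gives an application. The proofs are in the supplementary material that follows.

**Notations.** The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $H^\circ=H-\operatorname{diag}(H)$, and $\mathbf 1$ for the all-ones vector. The expectation $\mathbb E_j$ is conditional on the first $j$ columns of $X_n$. The constant $K$ may change from line to line. We often drop the subscript $n$.

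## 2. Asymptotic Results for GLSS under a Finite Variance

### 2.1. Some preliminary results

For $z\in\mathbb C^+$, the equation
$$z=-\frac1{\underline m}+\frac1N\operatorname{tr}\Sigma(I+\underline m\Sigma)^{-1}\tag{2.1}$$
has a unique solution $\underline m(z)\in\mathbb C^+$. It is the Stieltjes transform of a probability measure on $[0,\infty)$ [13]. Functions of $z$ are extended to $\mathbb C^-$ by conjugation.

A real $f\in C_c^\infty(\mathbb R)$ has a compactly supported extension $\tilde f$ to $\mathbb C$ with $\tilde f(\bar z)=\overline{\tilde f(z)}$ and $|\bar\partial\tilde f(z)|\le K_l|\Im z|^l$ for every $l$. Put
$$\langle f,g\rangle=\frac1\pi\int_{\mathbb C}\bar\partial\tilde f(z)\,g(z)\,d^2z .$$
The Helffer–Sjöstrand formula states that $\langle f,(x-z)^{-1}\rangle=f(x)$ for real $x$.

### 2.2. Main theoretical results

**Assumption 2.1.** The entries $X_{ij}$ are i.i.d. copies of a fixed real variable $X$ with $\mathbb EX=0$ and $\mathbb EX^2=1$. Moreover, $n/N\to c\in(0,\infty)$.

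**Assumption 2.2.** The real matrices $\Sigma_n$ and $B_n\ne0$ are nonrandom and symmetric. The eigenvalues of $\Sigma_n$ lie in $[K_0^{-1},K_0]$ for a constant $K_0$. The function $f\in C_c^\infty(\mathbb R)$ is real and fixed.

Define
$$b=-z\underline m,\qquad M=(bI-z\Sigma^{-1})^{-1},\qquad D=\Sigma^{-1/2}B\Sigma^{-1/2},$$
$$\Delta=1-\frac{b^2}N\operatorname{tr}M^2,\qquad a=\frac{\operatorname{tr}M^2D}{N\Delta},\qquad \mathcal A=MDM+b^2aM^2,$$
$$u_i=bM_{ii},\qquad w_i=b\mathcal A_{ii}-b^2aM_{ii}.$$
The effect of an entry of size $\sqrt{sN}$ in row $i$ will be described by
$$\psi_i(s)=-\Big\langle f,\frac{w_is}{1+u_is}\Big\rangle,\qquad \kappa_i=\psi_i'(0).$$
Finally, let
$$L_n=\sum_{i=1}^n\sum_{j=1}^N\big\{\psi_i(X_{ij}^2/N)-\mathbb E\psi_i(X^2/N)\big\},\qquad \varepsilon_N=\mathbb E\big[X^2\min(X^2/N,1)\big].$$
Note that $\varepsilon_N\to0$. Let $\tau_n^2$ be the variance of $T_n$ when the entries are replaced by independent uniform signs.

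**Theorem 2.1** [Decomposition]. *Suppose that Assumptions 2.1 and 2.2 hold. Then $T_n-\mathbb ET_n=W_n+L_n+R_n$, where the three terms are linear in $B_n$ and have the following properties.*

*(i) $\mathbb ER_n^2\le\|B_n\|_F^2\{K\varepsilon_N^2+o(N^{-1})\}$.*

*(ii) $\tau_n^2\le K\|B_n\|_F^2/N$ and $\mathbb EW_n^2=\tau_n^2+o(\|B_n\|_F^2/N)$.*

*(iii) $W_n$ is asymptotically Gaussian and independent of $L_n$. Precisely, if $L_n/s_n$ is tight, $\mu\in\mathbb R$ and $\lambda_n=O(\sqrt N/\|B_n\|_F)$, then*
$$\mathbb Ee^{\mathrm i\lambda_nW_n+\mathrm i\mu L_n/s_n}-e^{-\lambda_n^2\tau_n^2/2}\,\mathbb Ee^{\mathrm i\mu L_n/s_n}\to0 .$$

**Remark 2.1.** If $x^3\mathbb P(|X|>x)\to0$, then $\varepsilon_N=o(N^{-1/2})$. The remainder is then negligible on the scale $\|B_n\|_F/\sqrt N$ for every $\Sigma_n$ and $B_n$. If $\mathbb EX^4<\infty$, then (A.2) allows us to replace $\psi_i(s)$ by $\kappa_is$. This gives a Gaussian approximation with variance $\tau_n^2+(\mathbb EX^4-1)N^{-1}\sum_i\kappa_i^2$, which has the form found in [6].

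Now suppose that $\mathbb P(|X|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$. Set
$$\gamma=\frac\alpha2,\qquad \nu(ds)=\gamma s^{-\gamma-1}ds\ \text{ on }(0,\infty),\qquad k_*=\frac1{N\,\mathbb P(X^2>N)},$$
and write $e(x)=e^{\mathrm ix}-1-\mathrm ix$. The *critical rank* $k_*$ equals $N^{\alpha/2-1}$ times a slowly varying factor, so $1\ll k_*\ll n$. The ratio $k/k_*$ is the expected number of entries of modulus above $\sqrt N$ in $k$ rows of $X_n$.

**Theorem 2.2** [Transition in the rank]. *Suppose that Assumptions 2.1 and 2.2 hold, that the tail is regularly varying as above, and that $\|B_n\|\le K_0$. Let $k=\operatorname{rank}(B_n)$ and $\theta\in\mathbb R$.*

*(i) Let $k/k_*\to0$, and choose $r_n$ with $kN\,\mathbb P(X^2>Nr_n)\to1$. If $k^{-1}\sum_i(\kappa_i)_\pm^\gamma\to c_\pm$, then $(T_n-\mathbb ET_n)/r_n$ converges to the $\gamma$-stable law with characteristic function*
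$$\exp\int\{c_+e(\theta s)+c_-e(-\theta s)\}\,\nu(ds).$$

*(ii) Let $\liminf k/k_*>0$ and $r_n=\sqrt{k/k_*}$. Then*
$$\mathbb Ee^{\mathrm i\theta(T_n-\mathbb ET_n)/r_n}-\exp\Big\{\frac1{k_*}\sum_{i=1}^n\int e\big(\theta\psi_i(s)/r_n\big)\,\nu(ds)\Big\}\to0 .$$

*(iii) Let $k/k_*\to\infty$. If $k^{-1}\sum_i\int\psi_i^2\,d\nu\to\sigma^2$, then $\sqrt{k_*/k}\,(T_n-\mathbb ET_n)\xrightarrow{D}\mathcal N(0,\sigma^2)$.*

The normalized sums in (i) and (iii) are bounded, so they always converge along subsequences. In each regime the scale is much larger than $\sqrt{k/N}$. The limits can be degenerate when the $\psi_i$ are small, and the next theorem addresses that situation for $\Sigma_n=I$. Let $v(f)$ be the variance of $f$ under the Marchenko–Pastur law $F^c$ with ratio $c$.

**Theorem 2.3** [Two moments suffice off the diagonal]. *Suppose that Assumptions 2.1 and 2.2 hold with $\Sigma_n=I$. Assume that $X$ is symmetric or that $\mathbf 1^\top B_n^\circ\mathbf 1=0$. Then*
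$$\mathbb ER_n^2\le K\varepsilon_N^2\|\operatorname{diag}(B_n)\|_F^2+o(\|B_n\|_F^2/N).$$
*If in addition $\operatorname{diag}(B_n)=0$, then $\mathbb ET_n=0$ and*
$$\frac{\sqrt n}{\|B_n\|_F}\operatorname{tr}f(S_n)B_n\xrightarrow{D}\mathcal N\big(0,2v(f)\big).$$

**Remark 2.2.** We center at the exact mean and do not expand it. With heavy tails this expansion is a separate problem: for Hotelling's statistic, [8] shows that skewness can cause a nonnegligible bias when $\alpha\le5/2$. Also, outside Theorem 2.3 and the tail condition of Remark 2.1, our bound on $R_n$ can exceed both main terms when the $\psi_i$ are small. We do not determine the nondegenerate limit in that case.

### 2.3. Two explicit examples

Let $\Sigma_n=I$ and let the tail be regularly varying as above. Now $M=m(z)I$, where $m$ is the Marchenko–Pastur Stieltjes transform. The definitions give
$$\psi_i=B_{ii}\Psi+\frac{\operatorname{tr}B}n\,\Xi,\qquad \Psi(s)=\Phi(1+s)-\Phi(1),\qquad \Phi(t)=\Big\langle f,\frac{-1}{z(1+t\underline m)}\Big\rangle,$$
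where $\Xi$ does not depend on $B$. These functions converge as $n/N\to c$, and we use the same letters for their limits.

The quantity $\Phi(t)$ is the centering that [6] assigns to a population eigenvector with eigenvalue $t$. Thus a large entry acts as a population spike $1+s$ in its own coordinate. The Marchenko–Pastur equation gives $-bm^2=\{1+(z-1)m\}/c$, and hence
$$\kappa:=\Psi'(0)=\frac1c\int f(x)(x-1)\,dF^c(x).$$

**Example 1.** Let $B_n$ project onto $k=o(n)$ coordinates, and let $\kappa\ne0$. The terms containing $\Xi$ are negligible, and Theorem 2.2 gives three nondegenerate limits.

- If $k\ll k_*$, the limit is a totally skewed $\alpha/2$-stable law, with $c_\pm=(\kappa)_\pm^\gamma$. The scale is $(kN)^{2/\alpha}/N$, up to a slowly varying factor.
- If $k/k_*\to\lambda\in(0,\infty)$, then $T_n-\mathbb ET_n$ converges without normalization. The limit is the compensated sum of $\Phi(1+s)-\Phi(1)$ over a Poisson process of spikes $s$ with intensity $\lambda\nu$.
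- If $k\gg k_*$, the limit is Gaussian on the scale $\sqrt{k/k_*}$, with variance $\int\Psi^2d\nu$.

**Example 2.** Let $X$ be symmetric, and let $B_n$ be a projection of rank $k=o(n)$ with constant diagonal $k/n$. Assume that $v(f)>0$ and $\sigma_I^2=\int(\Psi+\Xi)^2d\nu>0$. Then
$$\frac{T_n-\mathbb ET_n}{\sqrt{(k/n)\{2v(f)+\sigma_I^2\,k/k_*\}}}\xrightarrow{D}\mathcal N(0,1).\tag{2.2}$$
The light-tailed limit, whose variance is $2v(f)k/n$, therefore survives **if and only if** $k=o(k_*)$. In Example 1 it fails at every rank.

## 3. Application to Testing for a Prescribed Spiked Subspace

As an illustration, let $\mathcal Z$ be a given projection of rank $k=o(n)$. Consider testing $\Sigma_n=I$ against $\Sigma_n=I+d\mathcal Z$, where $d>0$ is fixed. Let $B_n$ be the Frobenius projection of $\mathcal Z$ onto the symmetric matrices with zero diagonal and entries summing to zero.

**Proposition 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, that $v(f)>0$, and that $\liminf\|B_n\|_F^2/k>0$. Under the null hypothesis, $\sqrt n\,T_n/\{\sqrt{2v(f)}\,\|B_n\|_F\}\xrightarrow{D}\mathcal N(0,1)$. Under the alternative, its modulus tends to infinity in probability whenever $\Phi(1+d)\ne\Phi(1)$.*

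The calibration needs neither a kurtosis nor a tail index. As with the functional projection test of [6], the spike may lie below $\sqrt c$.

# Supplementary Material

## A. Auxiliary lemmas

In Sections A and B we normalize $\|B\|_F=1$ and write $\varepsilon=\varepsilon_N$. An entry $t$ of $X_n/\sqrt N$ satisfies
$$\mathbb Et^2=1/N,\qquad \mathbb E(t^4\wedge t^2)=\varepsilon/N,\qquad 1/N\le K\varepsilon .$$

The point $z$ ranges over a bounded subset of $\mathbb C^+$, and $\eta=\Im z$. Both $x\lesssim y$ and $x=O(y)$ mean $|x|\le K\eta^{-K}y$. Such estimates pass through $\langle f,\cdot\rangle$ by Minkowski's inequality. Each $o(\cdot)$ estimate below holds for fixed $z$ and comes with the corresponding $O(\cdot)$ bound, so it passes through by dominated convergence.

Equation (2.1) gives $b(1+\operatorname{tr}M/N)=1$ and $\Delta=\underline m^2/\underline m'$. Since $\Im b\le0$, we have $\|M\|,|b|,|b|^{-1},|\Delta|^{-1}\lesssim1$ and $\Im M\gtrsim I$. Consequently $a=\operatorname{tr}\mathcal A/N$ and the $w_i,u_i$ satisfy
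$$|a|\lesssim N^{-1/2},\qquad \sum_i|w_i|^2\lesssim1,\qquad |1+u_is|=|b|\,\Big|1+\frac{\operatorname{tr}M}N+sM_{ii}\Big|\gtrsim1+s.\tag{A.1}$$
With $\omega_i=K\int|\bar\partial\tilde f|\,|\Im z|^{-K}|w_i|\,d^2z$, it follows that
$$|\psi_i(s)|\le\omega_i(s\wedge1),\qquad|\psi_i'(s)|\le\omega_i,\qquad|\psi_i(s)-\kappa_is|\le\omega_i(s^2\wedge s).\tag{A.2}$$

**Lemma A.1.** *Let $x$ consist of $\ell\le KN$ independent copies of $X$. Put $y=x/\sqrt N$ and*
$$\mathcal H=\{\max_i|y_i|>1\}\cup\{\|y\|^2>\ell/N+1\}.$$
*For a nonrandom complex vector $q$ and matrix $H$, the following hold.*

*(a) $\mathbb P(\mathcal H)\lesssim\varepsilon$ and $\mathbb E|q^\top y|^2\mathbb I_{\mathcal H}\lesssim\varepsilon\|q\|^2/N$.*

*(b) $\mathbb E|y^\top H^\circ y|^2\le2\|H\|_F^2/N^2$ and $\mathbb E|y^\top Hy-\operatorname{tr}H/N|^2\mathbb I_{\mathcal H^c}\lesssim\varepsilon\|H\|_F^2/N$.*

*(c) The variables $\|Hx\|^2$, $|x^\top H^\circ x|^2$ and $\sum_ix_i^2|(H^\circ x)_i|^2$ are uniformly integrable over all $\ell$ and $\|H\|_F\le1$. So is $x^\top Hx$ over $\|H\|_1\le1$.*

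*Proof.* Let $\zeta_i$ be $y_i^2\mathbb I_{|y_i|\le1}$ minus its mean. Then
$$\mathbb I_{\mathcal H}\le\sum_i\mathbb I_{|y_i|>1}+\Big(\sum_i\zeta_i\Big)^2 .$$
We have $\mathbb E\zeta_i^2,\ \mathbb Ey_i^2\zeta_i^2\lesssim\varepsilon/N$ and $(\mathbb Ey_i\zeta_i)^2\le\varepsilon/N^2$. Expanding the products and using independence gives (a).

The first bound in (b) is a direct expansion. On $\mathcal H^c$, the centered diagonal part equals $\sum_iH_{ii}\zeta_i-\operatorname{tr}H\cdot\mathbb Ey_1^2\mathbb I_{|y_1|>1}$, which gives the second.

For (c), write $X=X'+X''$ with both terms centered, $X'$ bounded and $\mathbb EX''^2\le\delta$. For $\|q\|\le1$, replacing $x$ by $x'$ changes $q^\top x$ and $x^\top H^\circ x$ by $O(\sqrt\delta)$ in $L^2$. The resulting variables have bounded fourth moments. Thus $|q^\top x|^2$ and $|x^\top H^\circ x|^2$ are uniformly integrable. The other variables are dominated by convex combinations of terms $|q^\top x|^2$, or of products $x_i^2|q^\top x|^2$ with $q_i=0$. ∎

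Call $Z$ *admissible* if it is complex symmetric and $\|Z-z\Sigma^{-1}\|\le\eta/(2K_0)$. Let $Y$ be a real matrix with $n$ rows $\xi_i^\top$, and let $y\in\mathbb R^n$. Put
$$C=(YY^\top-Z)^{-1},\qquad \beta=(1+y^\top Cy)^{-1},\qquad C^+=(YY^\top+yy^\top-Z)^{-1}=C-\beta Cyy^\top C .$$

**Lemma A.2.** *For admissible $Z$, the quantities $\|C\|$, $\|CY\|$, $\|Y^\top CY\|$, $\|CYY^\top\|$, $|\beta|$, $\|\beta Cy\|$ and $|\beta|\|Cy\|^2$ are all $O(1)$. Moreover, $|\beta|y_i^2\lesssim1+\|\xi_i\|^2$.*

*Proof.* Since $\Im Z\gtrsim I$, we have $\|C\|\lesssim1$. With $P=(YY^\top+I)^{-1}$,
$$C=P+P(Z+I)P+P(Z+I)C(Z+I)P .$$
This bounds $CY$, $Y^\top CY$ and $CYY^\top$. Apply these bounds to $C^+$, and use $\beta=1-y^\top C^+y$, $\beta Cy=C^+y$ and $|\beta|\|Cy\|^2=\|C-C^+\|$. Similarly, $|\beta|\|Y^\top Cy\|^2=\|Y^\top(C-C^+)Y\|\lesssim1$. The last claim follows from $y_i=\xi_i^\top Y^\top Cy-e_i^\top ZCy$. ∎

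From now on, $y$ is one column of $X_n/\sqrt N$, the matrix $Y$ consists of the others, and $\mathbb E_y$ integrates over $y$. Put
$$A=CDC,\qquad h(y)=\beta\,y^\top Ay=\operatorname{tr}CD-\operatorname{tr}C^+D,\qquad \pi(y)=C^+y .$$
At $Z=z\Sigma^{-1}$ we have $\operatorname{tr}C^+D=\operatorname{tr}(S_n-z)^{-1}B$. Lemma A.2 gives $|h(y)|\lesssim1\wedge\|DCy\|$.

For an index $i$, write $y=v+te_i$ with $v_i=0$. By Lemma A.2, the $t$-derivatives of $\beta$ and $\pi$ are $O(1)$. The resolvent identity, applied with $yy^\top-vv^\top=t(ve_i^\top+e_iy^\top)$, gives
$$|h(y)-h(v)|\lesssim|t|\rho_i,\qquad \rho_i=\|DCe_i\|+\|DCv\|,\qquad \sum_i\mathbb E_y\rho_i^2\lesssim1.\tag{A.3}$$

**Lemma A.3.** *At $Z=z\Sigma^{-1}$ we have $\|\mathbb EC-M\|\lesssim\sqrt\varepsilon$ and $\operatorname{Var}(\operatorname{tr}CH)\lesssim\varepsilon\|H\|_F^2$ for symmetric $H$. The same holds for $C^+$. Furthermore,*
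$$\mathbb E|\beta-b|^2+\max_i\mathbb E|C_{ii}-M_{ii}|^2+\sum_i\mathbb E|A_{ii}-\mathcal A_{ii}|^2\lesssim\varepsilon,\qquad \mathbb E|h(y)-ba|^2\lesssim\frac\varepsilon N .$$

*Proof.* Steps 1 and 2 apply to every admissible $Z$.

*Step 1: variances.* Let $\bar\beta=\mathbb E_y\beta$. Since $|\beta(y)-\beta(y')|\lesssim1\wedge|y^\top Cy-y'^\top Cy'|$, Lemma A.1 gives $\mathbb E_y|\beta-\bar\beta|^2\lesssim\varepsilon$. Use Lemma A.1(b) on $\mathcal H^c$, and use $|h|\lesssim\|DCy\|$ with Lemma A.1(a) on $\mathcal H$. Since $|\operatorname{tr}A|/N\lesssim N^{-1/2}$, we obtain
$$\mathbb E_y|h(y)-\bar\beta\operatorname{tr}A/N|^2\lesssim\varepsilon/N.\tag{A.4}$$
This argument applies with any $H/\|H\|_F$ in place of $D$. The Efron–Stein inequality over columns therefore proves the variance bound.

*Step 2: means.* Let $b_Z=\mathbb E\beta$ and $M_Z=(b_ZI-Z)^{-1}$. Since $\Im b_Z\le0$, we have $\|M_Z\|\lesssim1$. Step 1 and Lemma A.1 give
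$$\mathbb E\big(1\wedge|y^\top Cy-\mathbb E\operatorname{tr}C/N|^2\big)\lesssim\varepsilon .$$
As $\beta$ and $\beta y^\top Cy$ are bounded, this implies $\mathbb E|\beta-b_Z|^2\lesssim\varepsilon$ and $b_Z(1+\mathbb E\operatorname{tr}C/N)=1+O(\sqrt\varepsilon)$.

We claim that $\|N\mathbb E_y\beta yy^\top-\bar\beta I\|\lesssim\sqrt\varepsilon$. Test this against a rank-one matrix of norm one. Its off-diagonal part contributes $O(\sqrt\varepsilon)$, by Cauchy–Schwarz and Lemma A.1(b). For the diagonal part, use
$$|\mathbb E_y(\beta-\bar\beta)t^2|=|\mathbb E_y(\beta(y)-\beta(v))(t^2-N^{-1})|\lesssim\mathbb E(|t|\wedge1)(t^2+N^{-1})\lesssim\sqrt\varepsilon/N .$$
This proves the claim.

Summing over columns gives $I+Z\mathbb EC^+=N\mathbb E\beta yy^\top C$. Also $\|\mathbb EC^+-\mathbb EC\|\lesssim1/N$. Hence
$$\|\mathbb EC-M_Z\|\lesssim\sqrt\varepsilon,\qquad b_Z(1+\operatorname{tr}M_Z/N)=1+O(\sqrt\varepsilon).\tag{A.5}$$

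*Step 3: identification.* Let $Z=z\Sigma^{-1}$. Then $\Im(z\,y^\top Cy)\ge0$, so $-b_Z/z\in\mathbb C^+$. Suppose first that $\sqrt\varepsilon\le\eta^K/K$ for a large $K$. By (A.5), $-b_Z/z$ solves (2.1) at a point $z'=z+O(\sqrt\varepsilon)$ with $\Im z'\ge\eta/2$. Uniqueness gives $-b_Z/z=\underline m(z')$, and so $b_Z=b+O(\sqrt\varepsilon)$. Otherwise this last bound is trivial. The assertions about $C$, $C^+$ and $\beta$ follow.

*Step 4: the matrix $A$.* Let $H$ be complex symmetric with $\|H\|\le1$. Apply Cauchy's estimate to (A.5) along $Z=z\Sigma^{-1}+sH$. The second relation gives
$$\partial_sb_Z|_{s=0}=-b^2\operatorname{tr}(M^2H)/(N\Delta)+O(\sqrt\varepsilon).$$
The first then shows that
$$\mathcal E(H)=\mathbb E(CHC)-MHM-\frac{b^2\operatorname{tr}M^2H}{N\Delta}M^2$$
satisfies $\|\mathcal E(H)\|\lesssim\sqrt\varepsilon\,\|H\|$.

The bilinear form $\operatorname{tr}\mathcal E(H)H'$ is symmetric. The Frobenius adjoint of $\mathcal E$ is thus $H\mapsto\overline{\mathcal E(\bar H)}$, which obeys the same bound. The eigenvalues of $\mathcal E^*\mathcal E$ are therefore $O(\varepsilon)$, and $\|\mathbb EA-\mathcal A\|_F=\|\mathcal E(D)\|_F\lesssim\sqrt\varepsilon$.

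Next let $J$ be a diagonal matrix of independent signs. Then $\sum_i\operatorname{Var}A_{ii}=\mathbb E_J\operatorname{Var}(\operatorname{tr}AJ)$. Since $\operatorname{tr}AJ$ is the derivative of $\operatorname{tr}CD$ along $Z+sJ$, Step 1 and Cauchy's estimate bound this by $O(\varepsilon)$.

In particular, $\mathbb E|\operatorname{tr}A/N-a|^2\lesssim\varepsilon/N$. Together with (A.4), this proves the bound on $h$. ∎

**Lemma A.4.** $\sum_i\mathbb E\|DCe_i\|^2\mathbb I_{\|\xi_i\|^2>2}\lesssim\varepsilon$.

*Proof.* Fix $i$, and let $Y'$ and $C'$ be obtained by setting row $i$ to zero. They are independent of $\xi_i$, and
$$YY^\top-Y'Y'^\top=Y'\xi_ie_i^\top+e_ie_i^\top YY^\top .$$
Use the resolvent identity with this formula and with its transpose. Lemma A.2 gives
$$\|DCe_i\|\lesssim\|DC'e_i\|+\|DC'Y'\xi_i\|,\qquad \|DC'e_i\|\lesssim(1+\|\xi_i\|)\|DCe_i\|+\|DCYY^\top e_i\|.$$
Restrict the second inequality to $\{\|\xi_i\|^2\le2\}$. This event has probability at least $1/2$ and is independent of $C'$. Summing gives $\sum_i\mathbb E\|DC'e_i\|^2\lesssim1$.

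By the first inequality and Lemma A.1(a), the $i$-th term in the lemma is $\lesssim\varepsilon\,\mathbb E\|DC'e_i\|^2+\varepsilon/N$. Sum over $i$. ∎

## B. Proof of Theorem 2.1

Take $Z=z\Sigma^{-1}$ and define
$$\Gamma=bA-b^2aC,\qquad \varphi_i(s)=\frac{w_is}{1+u_is},\qquad g(y)=h(y)-y^\top\Gamma^\circ y-\sum_i\varphi_i(y_i^2).$$
Note that $\|\Gamma\|_F\lesssim1$. Let $h_j,\Gamma_j,g_j$ denote these objects for the $j$-th column $\mathbf y_j$, and put $H_j=\mathbb E_{j-1}\langle f,\Gamma_j\rangle$. Since
$$T_n-\mathbb ET_n=-\sum_j(\mathbb E_j-\mathbb E_{j-1})\langle f,h_j\rangle,$$
the decomposition holds with
$$W_n=-\sum_j\mathbf y_j^\top H_j^\circ\mathbf y_j,\qquad R_n=-\sum_j(\mathbb E_j-\mathbb E_{j-1})\langle f,g_j\rangle.\tag{B.1}$$

### B.1. The remainder

By orthogonality of martingale differences and the Efron–Stein inequality within a column, part (i) follows from
$$\sum_i\mathbb E|g(y)-g(v)|^2\lesssim\varepsilon^2/N+o(N^{-2}).\tag{B.2}$$
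Here, as before, $y=v+te_i$. Let $\mathcal G_i=\{|t|\le1\}\cup\{\|\xi_i\|^2\le2\}$.

*The event $\mathcal G_i^c$.* By (A.1) and (A.3),
$$|g(y)-g(v)|\lesssim|t|\rho_i+|t||(\Gamma v)_i|+|w_i| .$$
We have $\mathbb Et^2\mathbb I_{|t|>1}\le\varepsilon/N$, and $t$ is independent of $(v,Y)$. Lemmas A.4 and A.1(a) thus bound the total contribution of these events by $O(\varepsilon^2/N+\varepsilon/N^2)$.

*The event $\mathcal G_i$.* Write $\beta=\beta(y)$. Lemma A.2 gives $(1+t^2)|\beta|\lesssim1$ on $\mathcal G_i$. It follows that
$$\beta/\beta(v)=1-2t\beta(Cy)_i+t^2\beta C_{ii}=O(1).$$
Direct algebra gives
$$h(y)-h(v)=\beta\big[2t\{(Av)_i-h(v)(Cv)_i\}+t^2Q_i\big],\qquad Q_i=A_{ii}-h(v)C_{ii}.$$
Put $\tilde\beta_i=b/(1+u_it^2)$. Then $g(y)-g(v)=I_1+I_2+I_3+I_4$, where
$$I_1=2t(\beta/b-1)(\Gamma v)_i,\qquad I_2=-2t\beta\,(h(v)-ba)(Cv)_i,$$
$$I_3=t^2\beta\,(Q_i-w_i/b),\qquad I_4=t^2(\beta-\tilde\beta_i)\,w_i/b .$$

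For $I_1$, note that $N^2\sum_it^2|(\Gamma v)_i|^2=\sum_ix_i^2|(\Gamma^\circ x)_i|^2$, where $x=\sqrt Ny$. This is uniformly integrable by Lemma A.1(c). The factor $\beta/b-1$ is bounded and tends to zero in probability. The contribution of $I_1$ is therefore $o(N^{-2})$.

The contribution of $I_2$ is $O(\Upsilon/N)$, where
$$\Upsilon=\sum_i\mathbb E|h(v)-ba|^2|\pi_i(v)|^2 .$$
The event $\{|t|\le2/\sqrt N\}$ has probability at least $3/4$ and is independent of $(v,Y)$. On this event, (A.3) and the Lipschitz bound for $\pi$ give
$$|h(v)-ba|^2\lesssim|h(y)-ba|^2+\frac{\|DCe_i\|^2+\|DCy\|^2}N,\qquad |\pi_i(v)|^2\lesssim q_i:=|\pi_i(y)|^2+\frac1N .$$
We have $\sum_iq_i\lesssim1$ and $\mathbb E_yq_i\lesssim1/N$. Lemma A.3 now gives $\Upsilon\lesssim\varepsilon/N+N^{-2}$. So $I_2$ also contributes $o(N^{-2})$.

For $I_3$, write
$$Q_i-w_i/b=(A_{ii}-\mathcal A_{ii})-(h(v)-ba)C_{ii}-ba(C_{ii}-M_{ii}).$$
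Lemma A.3, (A.1) and (A.3) give $\sum_i\mathbb E|Q_i-w_i/b|^2\lesssim\varepsilon$. Since $t^2|\beta|\lesssim t^2\wedge1$ and $Q_i$ is independent of $t$, the contribution is $O(\varepsilon^2/N)$.

For $I_4$, put
$$\delta_i=|1+v^\top Cv-1/b|+|(Cv)_i|+|C_{ii}-M_{ii}| .$$
This variable is independent of $t$, and $\mathbb E(1\wedge\delta_i^2)\lesssim\varepsilon$ by Lemmas A.1 and A.3. Since $|1/\beta-1/\tilde\beta_i|\lesssim(1+t^2)\delta_i$, we have
$$t^2|\beta-\tilde\beta_i|\lesssim(t^2\wedge1)(\delta_i\wedge1).$$
By (A.1), the contribution is $O(\varepsilon^2/N)$. This proves (B.2).

### B.2. The variance of the Gaussian term

The predictable variation of $\sqrt NW_n$ is $V_n=2N^{-1}\sum_j\|H_j^\circ\|_F^2$, which is bounded.

**Lemma B.1.** *There are numbers $v_n$, not depending on the law of $X$, such that $\mathbb E|V_n-v_n|\to0$.*

*Proof.* Lemma A.3 gives $\sum_i\mathbb E|\Gamma_{ii}-w_i|^2\lesssim\varepsilon$. Hence $\sum_i(H_j)_{ii}^2=\sum_i\kappa_i^2+o(1)$ in $L^1$. It remains to treat $\|H_j\|_F^2$.

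Build $\Gamma_j'$ from the same first $j-1$ columns as $\Gamma_j$ and from independent copies of the later ones. For nonreal $z,z'$, put $G=\operatorname{tr}\Gamma_j(z)\Gamma_j'(z')$. Then $\|H_j\|_F^2$ is obtained by applying $\langle f,\cdot\rangle$ to $\mathbb E_{j-1}G$ in both variables. It suffices to show, uniformly in $j$, that $\mathbb E|G-\mathbb EG|\to0$ and that $\mathbb EG$ changes by $o(1)$ when all entries are replaced by signs.

The variable $G$ depends on at most $2N$ independent columns. Fix one of them, $y=x/\sqrt N$, and condition on the others. Let $G_0,C,A,\Gamma,C',A',\Gamma'$ be computed without $y$. Inserting $y$ changes $\Gamma$ by
$$\delta\Gamma=-b\beta(Ayy^\top C+Cyy^\top A)+b\beta(h+ba)Cyy^\top C,$$
and similarly for $\Gamma'$. Thus
$$G-G_0=\operatorname{tr}(\delta\Gamma\,\Gamma')+\operatorname{tr}(\Gamma\,\delta\Gamma')+\operatorname{tr}(\delta\Gamma\,\delta\Gamma'),$$
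where only one term is present if $y$ enters just one matrix. Lemma A.2 gives
$$|G-G_0|\lesssim N^{-1}+\|DCy\|^2+\|DC'y\|^2+\|\Gamma'Cy\|^2+\|\Gamma C'y\|^2 .$$
By Lemma A.1(c), $N(G-G_0)$ is uniformly integrable, uniformly in the other columns.

The martingale differences of $NG$ are therefore uniformly integrable. Truncate them at a large fixed level and recenter. The bounded parts contribute $O(N^{-1/2})$ to $G$ in $L^2$, and the other parts are small in $L^1$. Hence $\mathbb E|G-\mathbb EG|\to0$.

Expanding the traces shows that $N(G-G_0)$ is a polynomial with bounded coefficients in the following variables:

1. $\beta$, $\beta'$ and $y^\top CC'y$;
2. forms $\sqrt N\,y^\top Hy$ with $\|H\|_F\lesssim1$;
3. forms $x^\top Hx$ with $\|H\|_1\lesssim1$, at most one in each monomial.

By Lemma A.1, each form in the first two groups differs from its bounded mean by $o_{\mathbb P}(1)$. Also $\beta=(1+\operatorname{tr}C/N)^{-1}+o_{\mathbb P}(1)$, and this inverse is bounded because $\Im(z\operatorname{tr}C)\ge0$. The same holds for $\beta'$. Thus
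$$N(G-G_0)=U+x^\top Hx+o_{\mathbb P}(1),$$
where $U$ and $H$ depend only on the other columns and $|U|+\|H\|_1\lesssim1$.

Uniform integrability gives $\mathbb E_y(G-G_0)=(U+\operatorname{tr}H+o(1))/N$, both for the law of $X$ and for signs. Replacing the columns one at a time completes the proof. ∎

For signs we have $L_n=0$ and $\varepsilon=1/N$. Part (i) and Lemma B.1 then give $N\tau_n^2=v_n+o(1)$. This proves (ii).

### B.3. Normality and independence

Let $\chi_j=-\lambda_n\mathbf y_j^\top H_j^\circ\mathbf y_j$, and define
$$\vartheta_{ij}=\exp\{\mathrm i\mu(\psi_i(X_{ij}^2/N)-\mathbb E\psi_i(X^2/N))/s_n\},\qquad \vartheta_j=\prod_i\vartheta_{ij}.$$
Put $\phi_i=\mathbb E\vartheta_{ij}$ and $\phi=\prod_i\phi_i$.

Tightness gives $|\phi|^N\ge1/2$ for small $\mu$. The inequality $1-|\phi(2\mu)|^2\le4(1-|\phi(\mu)|^2)$ then gives $1-|\phi|^2=O(1/N)$ for every fixed $\mu$. In particular,
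$$\sum_i(1-|\phi_i|^2)\le-\log|\phi|^2=O(1/N).$$

We have $|\mathbb EX_{ij}\vartheta_{ij}|^2\le1-|\phi_i|^2$. Expanding the off-diagonal form $\chi_j$ and using independence yields
$$|\mathbb E_{j-1}\chi_j\vartheta_j|\le KN^{-1/2}\|H_j\|_F\sum_i(1-|\phi_i|^2)=O(N^{-3/2}).$$
Moreover, $N\chi_j^2$ is conditionally uniformly integrable by Lemma A.1(c), and $\mathbb E|\vartheta_j-\phi|^2\to0$. Taylor expansion therefore gives, with a nonrandom bound on the error,
$$d_j:=\phi^{-1}\mathbb E_{j-1}e^{\mathrm i\chi_j}\vartheta_j=1-\lambda_n^2\|H_j^\circ\|_F^2/N^2+o(1/N).$$

The product $\prod_j\{e^{\mathrm i\chi_j}\vartheta_j/(\phi d_j)\}$ is bounded and has mean one. By Lemma B.1, $\prod_jd_j-e^{-\lambda_n^2\tau_n^2/2}\to0$ in $L^1$. Since $\phi^N=\mathbb Ee^{\mathrm i\mu L_n/s_n}$, this proves (iii). ∎

## C. Proofs of the remaining results

### C.1. Proof of Theorem 2.2

Now $\|B\|_F\le K_0\sqrt k$, $\|D\|_1\le Kk$ and $|a|\lesssim k/N$. Hence $\max_i\omega_i\le K$ and $\sum_i\omega_i\le Kk$.

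Since $1<\gamma<2$, Karamata's theorem [5] and Scheffé's lemma give, as $x\to\infty$,
$$\int_0^\infty(s\wedge1)\Big|\frac{\mathbb P(X^2>xs)}{\mathbb P(X^2>x)}-s^{-\gamma}\Big|\,ds\to0 .$$
Integrate by parts. Uniformly over $g$ with $g(0)=0$ and $|g'(s)|\le\varpi(s\wedge1)$, we obtain
$$\mathbb Eg(X^2/x)=\mathbb P(X^2>x)\Big\{\int g\,d\nu+o(\varpi)\Big\}.\tag{C.1}$$
In particular $\varepsilon_N\asymp1/k_*$. We also use, for real $\zeta$ with small $\mathbb E|\zeta|$,
$$\log\mathbb Ee^{\mathrm i(\zeta-\mathbb E\zeta)}=\mathbb Ee(\zeta)+O\big((\mathbb E|\zeta|)^2\big).\tag{C.2}$$

*Parts (ii) and (iii).* Theorem 2.1 gives
$$\mathbb E(W_n+R_n)^2/r_n^2\le K(k_*/N+1/k_*)\to0 .$$
Apply (C.2) to each summand of $\theta L_n/r_n$. The errors add up to $O(k/(Nr_n^2))=o(1)$. Then apply (C.1) with $x=N$ and $g=e(\theta\psi_i/r_n)$. By (A.2) we may take $\varpi=\theta^2\omega_i^2/r_n^2$, so these errors also add up to $o(1)$. This proves (ii).

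If $r_n\to\infty$, replacing $e(x)$ by $-x^2/2$ changes the exponent by $O(1/r_n)$. This proves (iii).

*Part (i).* Here $r_n\to0$ and $Nr_n=(kN)^{1/\gamma+o(1)}$. Thus $k/(Nr_n^2)\to0$, and $W_n/r_n\to0$ in $L^2$. Fix $\varrho\in(1/\gamma,1)$. Potter's bounds [5] give $r_n\ge K^{-1}(k/k_*)^\varrho$. Since $\varrho>1/2$,
$$\frac{\varepsilon_N\sqrt k}{r_n}\le Kk^{1/2-\varrho}k_*^{\varrho-1}\to0,\qquad \frac{k\varepsilon_N}{r_n}\le K(k/k_*)^{1-\varrho}\to0 .$$
The first bound shows that $R_n/r_n\to0$ in $L^2$. By (A.2),
$$\mathbb E\Big|L_n-\frac1N\sum_{i,j}\kappa_i(X_{ij}^2-1)\Big|\le2\varepsilon_N\sum_i\omega_i,$$
which is $o(r_n)$ by the second bound.

Apply (C.2) to the linear sum, and then (C.1) with $x=Nr_n$, $g(s)=e(\theta\kappa_is)$ and $\varpi=K|\kappa_i|$. Its log characteristic function, after division of the sum by $r_n$, is
$$\frac1k\sum_i\int e(\theta\kappa_is)\,\nu(ds)+o(1).$$
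The scaling property of $\nu$ finishes the proof. ∎

### C.2. Proof of Theorem 2.3

By linearity and Theorem 2.1(i), we may assume that $B=B^\circ$ and $\|B\|_F=1$. Then $a=0$ and all $w_i=0$. Thus $L_n=0$ and $g(y)=\operatorname{tr}B\Lambda$, where
$$\Lambda=\beta Cyy^\top C-bC(yy^\top)^\circ C=(\beta-b)Cyy^\top C+bC\operatorname{diag}(y_i^2)C .$$

We first show that
$$\mathbb E\|\Lambda\|_F^2+\mathbb E\|\Lambda\mathbf 1\|^2\to0.\tag{C.3}$$
Put $q=C\mathbf 1$, so that $\|q\|^2\lesssim N$. The first formula for $\Lambda$ gives
$$\|\Lambda\|_F\lesssim1+\|(yy^\top)^\circ\|_F,\qquad \|\Lambda\mathbf 1\|\lesssim|q^\top y|+\|(yy^\top)^\circ q\| .$$
The squares of these bounds are uniformly integrable, as in Lemma A.1(c). Next, $\beta-b$ and $\max_i|y_i|$ tend to zero in probability, while $\|y\|$, $q^\top y$ and $\sum_i|q_i|^2y_i^2$ are tight. The second formula thus shows that both norms tend to zero in probability. This proves (C.3).

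Consider the quadratic form $\mathcal Q(B)=\mathbb E|\operatorname{tr}B\Lambda|^2$ on symmetric matrices with zero diagonal. If $X$ is symmetric, invariance under signed permutations gives
$$\mathcal Q(B)=2\mathbb E|\Lambda_{12}|^2\le\frac{2\mathbb E\|\Lambda\|_F^2}{n(n-1)}=o(N^{-2}).$$

For general $X$, the form is still invariant under permutations. The space $\{\mathbf 1^\top B\mathbf 1=0\}$ is the orthogonal sum of two irreducible representations of the symmetric group:
$$\{B:B\mathbf 1=0\}\qquad\text{and}\qquad\{(p\mathbf 1^\top+\mathbf 1p^\top)^\circ:p\perp\mathbf 1\}.$$
Their dimensions are $n(n-3)/2$ and $n-1$. On each of them $\mathcal Q$ is a multiple of $\|B\|_F^2$, and the multiple is the average of $\mathcal Q$ over an orthonormal basis.

On the first space this average is at most $2\mathbb E\|\Lambda\|_F^2/\{n(n-3)\}$. On the second, $\|B\|_F^2=2(n-2)\|p\|^2$ and $\operatorname{tr}B\Lambda=2p^\top\Lambda^\circ\mathbf 1$. The average there is at most $2\mathbb E\|\Lambda^\circ\mathbf 1\|^2/\{(n-1)(n-2)\}$. Both are $o(N^{-2})$ by (C.3). Hence (B.1) gives $\mathbb ER_n^2=o(1/N)$.

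The off-diagonal entries of $\mathbb Ef(S_n)$ are all equal, and they vanish when $X$ is symmetric. Thus $\mathbb ET_n=0$.

To find $\tau_n$, apply what we have proved to Gaussian entries. Orthogonal invariance and the Marchenko–Pastur theorem give
$$\tau_n^2+o(N^{-1})=\frac{\mathbb E\|f(S_n)-n^{-1}\operatorname{tr}f(S_n)\,I\|_F^2}{n(n+1)/2-1}=\frac{2v(f)+o(1)}n .$$
Theorem 2.1(iii) completes the proof. ∎

### C.3. Proofs of (2.2) and Proposition 3.1

In Example 2, $B=B^\circ+(k/n)I$. Since $\tau_n$ is a seminorm in $B$ and $\tau_n(I)=O(1)$, Section C.2 gives $\tau_n^2\sim2v(f)k/n$. Also $L_n(B)=(k/n)L_n(I)$, and Section C.1 gives $\sqrt{k_*/n}\,L_n(I)\xrightarrow{D}\mathcal N(0,\sigma_I^2)$. By Theorem 2.3, the $L^2$ norm of $R_n$ is $O(k/(k_*\sqrt n))+o(\sqrt{k/n})$, which is negligible in (2.2). Theorem 2.1(iii) now proves (2.2).

The null assertion of Proposition 3.1 is Theorem 2.3. Under the alternative, $k=o(n)$ implies that $\underline m$ converges to its limit for the white model. Lemma A.3 therefore gives, in spectral norm,
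$$\mathbb Ef(S_n)=\Phi(1)I+\{\Phi(1+d)-\Phi(1)\}\mathcal Z+o(1),$$
together with $\operatorname{Var}T_n\le K\varepsilon_N\|B\|_F^2$. By construction, $\operatorname{tr}B=0$, $\operatorname{tr}\mathcal ZB=\|B\|_F^2$ and $\|B\|_1\le2k+2$. Hence $T_n/\|B\|_F^2\to\Phi(1+d)-\Phi(1)$ in probability, which proves the claim. ∎
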